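# On optimal rank-1 splittings for hypergraph edge elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kahl and Lang diagonalize a Hermitian matrix by splitting it into a diagonal matrix and rank-1 terms, which are then absorbed one at a time. They fix the splitting and look for a good order of its terms. We ask how much can be gained by choosing the splitting as well. We answer this in their symbolic model, which ignores cancellation, for every nondecreasing cost per step. If the nonzero entries are generic, the optimal cost lies between one half and twice the optimum of a *node* elimination problem on the graph of the matrix, and neither constant can be improved in general. For the number of secular equation roots, that problem is essentially fill minimization for the inverse Cholesky factor. For irreducible tridiagonal matrices, Cuppen's splitting is exactly optimal. For an arbitrary Hermitian matrix, the ranks of the off-diagonal blocks determine the optimal cost within a factor 36, and there exists a single splitting that comes within this factor for all cost functions at once.

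## 1 Introduction

Cuppen's divide-and-conquer method [5] cuts a Hermitian tridiagonal matrix in two by subtracting a rank-1 matrix. Once both halves are diagonalized, the subtracted term is restored by solving a secular equation. The method has been carried over to banded and block tridiagonal matrices [1, 8] and to hierarchically semiseparable matrices [19, 23]. In each case the rank-1 terms are read off from a prescribed structure.

Kahl and Lang [12] treat general sparsity patterns. They use one term for each edge of the graph $G_A$ of the matrix, and show that the supports of the vectors evolve by edge elimination in a hypergraph. Eliminating a hyperedge $x$ requires up to $|x|$ roots of a secular equation, and they compare orderings by $\sum|x|$ and $\sum|x|^2$. They also remark that many other choices of terms are possible.

This raises the question studied here: **what is the least cost over all ways of splitting $A$ into a diagonal matrix and rank-1 terms?** The vectors range over a continuum, and a single term may remove many entries in different parts of the matrix, so counting edges gives no lower bound. We are not aware of earlier lower bounds of this kind. Closest is the fitting of multilevel low rank matrices [20], where the hierarchy and the ranks are also unknown and are chosen by heuristics.

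In Section 2 we define the least cost $C_f(A)$, where a step with hyperedge $x$ costs $f(|x|)$. In Section 3 we show that for generic nonzero entries
$$\tfrac12\, I_f(G_A)\le C_f(A)\le 2\,I_f(G_A),\qquad I_f(G)=\min\sum_v f(|T_v|).$$
Here the minimum is over node orderings, and $T_v$ is the subtree of $v$ in the elimination tree. So although hypergraphs are needed to describe a given splitting, the optimum over all splittings is governed by ordinary node elimination. We prove a similar result for parallel depth.

Section 4 returns to the splitting into edges. It is exactly optimal for irreducible tridiagonal matrices, and optimal within a factor $\Delta^2$ for graphs of maximum degree $\Delta$. In Section 5 we drop all assumptions on the matrix. We determine $C_f(A)$ within a factor 36 from the ranks of off-diagonal blocks, and prove that one splitting achieves this factor for all $f$. Section 6 applies the results to the three classes of test graphs of [12].

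Throughout, $A\in\mathbb C^{n\times n}$ is Hermitian, $V=\{1,\dots,n\}$, and $G=G_A$ has an undirected edge $\{u,v\}$ whenever $u\ne v$ and $a_{uv}\neq0$. All ranks are exact, and all costs are the symbolic costs of [12].

## 2 Splittings and their cost

**Definition 2.1.** A *splitting* of $A$ is a representation
$$A=D+\sum_{j=1}^m\rho_jz_jz_j^H$$
with $D$ real diagonal, $\rho_j\ne0$ real of either sign, and $z_j\ne0$. The order of the terms is part of the splitting.

The hyperedge of term $j$ is initially the support $e_j$ of $z_j$. The terms are eliminated in order. When a hyperedge $x$ is eliminated, every remaining hyperedge that meets $x$ is replaced by its union with $x$ [12]. We write $x_j$ for the hyperedge of term $j$ at the moment of its elimination.

A *cost function* is a nondecreasing $f:\mathbb N\to\mathbb R$ with $f(1)=0$. This normalization is harmless, because a term with $|x_j|=1$ can be moved into $D$. The cost of a splitting is $\sum_j f(|x_j|)$, and $C_f(A)$ is its minimum over all splittings. We put $f_p(s)=s^p$ for $s\ge2$, so that $f_1$ and $f_2$ give the two measures of [12].

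**Lemma 2.2.** *The set $x_j$ is the connected component containing $e_j$ of the hypergraph $\mathcal H_j=(V,\{e_1,\dots,e_j\})$. In particular, for $i<j$ the set $x_i$ is contained in $x_j$ or disjoint from it.*

*Proof.* We claim that after $j$ steps the hyperedge of a later term $l$ is the union of those components of $\mathcal H_j$ that meet $e_l$. This holds for $j=0$. If it holds for $j$, then $x_{j+1}$ is the union of the components merged by $e_{j+1}$. It is added to the hyperedge of term $l$ exactly when it meets $e_l$, which is the claim for $j+1$. ∎

Let $N(t)$ be the number of steps with $|x_j|>t$. Then
$$\sum_j f(|x_j|)=\sum_{t=1}^{n-1}\bigl(f(t+1)-f(t)\bigr)N(t). \tag{1}$$
All weights are nonnegative, so a comparison of $N(t)$ for every $t$ compares all costs at once. Counting by thresholds in this way is familiar from hierarchical clustering [4].

For a partition $\mathcal P$ of $V$, a matrix is *$\mathcal P$-block diagonal* if it vanishes at all positions $(u,v)$ with $u,v$ in different blocks.

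**Lemma 2.3.** *Every splitting gives partitions $\mathcal P_1,\mathcal P_2,\dots$ of $V$ and matrices $L_1,L_2,\dots$ such that*

1. *the blocks of $\mathcal P_t$ have at most $t$ nodes, and $\mathcal P_t$ refines $\mathcal P_{t+1}$;*
2. *$A-L_t$ is $\mathcal P_t$-block diagonal, and $\operatorname{rank}L_t\le N(t)$.*

*The nodes can be renumbered so that all blocks of all $\mathcal P_t$ are intervals.*

*Proof.* Let $\mathcal P_t$ consist of the maximal sets among the singletons and the $x_j$ with $|x_j|\le t$. By Lemma 2.2 this is a partition. Let $L_t$ be the sum of the terms with $|x_j|>t$. Every other term is supported in a block of $\mathcal P_t$. For the numbering, list the blocks of $\mathcal P_n$ one after another, then list the blocks of $\mathcal P_{n-1}$ within each of them, and so on. ∎

**Remark 2.4.** Ignoring cancellation is essential for the question to be meaningful. Write an eigenvector matrix of $A$ as a product of $O(n^2)$ plane rotations. Applying them one at a time leads from the eigenvalue matrix to $A$ by $O(n^2)$ rank-1 modifications, each with only two nonzeros in the current eigenbasis. This shortcut requires the eigenvectors in advance.

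## 3 Hyperedge elimination and node elimination

**Definition 3.1.** Given an ordering of $V$, let $T_v$ be the component containing $v$ of the subgraph of $G$ induced by $v$ and all earlier nodes. Let $M(t)$ be the number of nodes with $|T_v|>t$, and let $I_f(G)$ be the minimum of $\sum_vf(|T_v|)$ over all orderings.

The set $T_v$ is the subtree rooted at $v$ of the elimination tree [18]. For a positive definite matrix with graph $G$, it is also the symbolic nonzero pattern of row $v$ of the inverse of the lower triangular Cholesky factor [9, 3]. Thus $I_{f_1}(G)$ is the least number of nonzeros of that inverse, apart from at most $n$ diagonal entries. The minimum of $\sum_v|T_v|$ is studied as a graph parameter in [11]. Formula (1) holds for $\sum_vf(|T_v|)$ with $M$ in place of $N$.

**Definition 3.2.** We call $A$ *generic* if, for every $S\subseteq V$, the rank of the submatrix $A[S,V\setminus S]$ equals the least number of rows and columns that contain all its nonzeros.

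By König's theorem this number is the structural rank. For a given graph, almost all real or complex choices of the nonzero entries are therefore generic. If $G$ is a forest, all choices are generic, since each minor of such a submatrix has at most one nonzero term.

The next lemma turns a low-rank matrix into a node separator. It is important that the sets $X_g$ do not depend on the partition, because this makes the separators for different thresholds nested.

**Lemma 3.3.** *Let $A$ be generic. For $1\le g<n$ fix a smallest set $X_g$ of nodes that meets all edges between $\{1,\dots,g\}$ and $\{g+1,\dots,n\}$. Let $\mathcal P$ be a partition of $V$ into intervals, and let $Y(\mathcal P)$ be the union of the $X_g$ for which $g$ and $g+1$ lie in different blocks. Then $Y(\mathcal P)$ meets every edge between different blocks. If $A-L$ is $\mathcal P$-block diagonal, then*
$$|Y(\mathcal P)|\le2\operatorname{rank}L .$$

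*Proof.* The first claim is immediate. Suppose that $g$ and $g+1$ lie in different blocks. Then
$$A_g=A[\{1,\dots,g\},\{g+1,\dots,n\}]$$
is also the corresponding submatrix of $L$. Its rank is $|X_g|$ by genericity.

Let $u\in X_g$ with $u\le g$. If row $u$ is deleted from $A_g$, the remaining nonzeros lie in $|X_g|-1$ rows and columns, so the rank drops. Hence row $u$ of $A_g$ is not a linear combination of its other rows. It follows that row $u$ of $L$ is not a linear combination of rows $1,\dots,u-1$ of $L$. At most $\operatorname{rank}L$ rows of $L$ have this property.

Likewise, if $u\in X_g$ and $u>g$, then column $u$ of $L$ is not a linear combination of columns $u+1,\dots,n$. At most $\operatorname{rank}L$ columns have this property. Every node of $Y(\mathcal P)$ is counted in one of these two ways. ∎

**Theorem 3.4.**

1. *For every Hermitian $A$ and every node ordering there is a splitting with $N(t)=2M(t)$ for all $t\ge1$.*
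2. *If $A$ is generic, then for every splitting there is a node ordering with $M(t)\le2N(t)$ for all $t\ge1$.*

*Hence, for generic $A$ and every cost function $f$,*
$$\tfrac12I_f(G)\le C_f(A)\le2I_f(G).$$

*Proof.* (1) Let $\varepsilon_v$ be the $v$th unit vector, and let $a_v=\sum_u a_{uv}\varepsilon_u$, summed over the nodes $u$ before $v$. The off-diagonal part of $A$ is the sum over $v$ of
$$a_v\varepsilon_v^H+\varepsilon_va_v^H=\tfrac12(a_v+\varepsilon_v)(a_v+\varepsilon_v)^H-\tfrac12(a_v-\varepsilon_v)(a_v-\varepsilon_v)^H .$$
Take these two terms for each $v$ with $a_v\neq0$, that is, with $|T_v|\ge2$, in the order of the nodes. Both are supported on $v$ and its earlier neighbors. By Lemma 2.2, both are eliminated with hyperedge $T_v$.

(2) Take the partitions of Lemma 2.3, number the nodes so that all blocks are intervals, and put $Y_t=Y(\mathcal P_t)$. Then $Y_1\supseteq Y_2\supseteq\cdots$, and $|Y_t|\le2N(t)$ by Lemma 3.3. Choose a node ordering in which every $Y_t$ is a final segment.

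If $v\notin Y_t$, then $T_v$ is a connected set that avoids $Y_t$. Since $Y_t$ meets all edges between blocks, $T_v$ lies in one block of $\mathcal P_t$, and $|T_v|\le t$. Thus $M(t)\le|Y_t|\le2N(t)$.

The inequalities for the costs follow from (1). ∎

Each pair of terms in part 1 amounts to an arrowhead eigenproblem, a standard building block [10]. Removing a row and column with a single term, as suggested in [12], creates entries among the neighbors of the node. Using two terms of opposite sign avoids this.

**Example 3.5.** Neither constant can be improved in general.

Let $A$ be real of order 3 with nonzero off-diagonal entries, and let $f(s)=1$ for $s\ge2$. Then $A$ is generic and $I_f(G)=2$. The single term with $\rho=a_{12}a_{13}a_{23}$ and $z=(a_{23}^{-1},a_{13}^{-1},a_{12}^{-1})^T$ reproduces all off-diagonal entries, so $C_f(A)=1$.

Now let $G$ be a star with $n\ge3$ nodes. Ordering the center last gives $I_{f_1}(G)=n$. We claim that $C_{f_1}(A)\ge2n-1$. This is clear if $N(n-1)\ge2$. Otherwise, as $G$ is connected, $N(n-1)=1$ and $L_{n-1}=\rho zz^H$ with $z$ nonzero on every block of $\mathcal P_{n-1}$. Three blocks would give a triangle in $G$, so there are exactly two. Each is a singleton or one of the $x_j$. Together they contribute at least $n-1$, in addition to the step of size $n$.

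**Corollary 3.6.** *For generic $A$, a splitting with at most $O(\sqrt{\log n})\,C_{f_1}(A)$ roots can be found in polynomial time.*

*Proof.* Treating components separately, assume that $G$ is connected and $n\ge2$. For every ordering the last node has $|T_v|=n$, and so
$$\sum_v f_1(|T_v|)\le\sum_v|T_v|\le2\sum_v f_1(|T_v|).$$
Szyfelbein [22] gives a polynomial-time $O(\sqrt{\log n})$-approximation for the minimum of $\sum_v|T_v|$. Apply Theorem 3.4 to the ordering it returns. ∎

Steps with disjoint hyperedges can run concurrently. We therefore define the *depth* of a splitting as $\max_v|\{j:v\in x_j\}|$. Let $\operatorname{ht}(G)$ be the least height of an elimination tree, that is, the minimum over all orderings of $\max_v|\{u\ne v:v\in T_u\}|$.

**Theorem 3.7.** *For generic $A$, the least depth of a splitting lies between $\frac14\operatorname{ht}(G)$ and $2\operatorname{ht}(G)$.*

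*Proof.* The splitting of Theorem 3.4(1) has two steps for each non-leaf node of the elimination tree. This gives the upper bound.

Conversely, take a splitting of depth $h$. Both ends of any edge of $G$ lie in some $e_j$. Define the *index* of the edge as the first $j$ for which $x_j$ contains both ends. Scan the edges by nonincreasing index, and greedily select a maximal matching. Give both ends of a selected edge the index of that edge, and give all other nodes index 0. Order the nodes by nondecreasing index.

By the greedy choice, every edge has an end whose index is at least that of the edge. If $u$ has index $j$, all edges inside $T_u$ therefore have index at most $j$. Thus $T_u=\{u\}$ if $j=0$, and $T_u\subseteq x_j$ otherwise.

Fix $v$, and let $\mathcal M$ consist of the selected edges whose index $j$ satisfies $v\in x_j$. Every $u\neq v$ with $v\in T_u$ is an end of an edge in $\mathcal M$. It remains to show that $|\mathcal M|\le2h$.

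Let $\mathcal P$ consist of the maximal sets among the singletons and the $x_i$ that do not contain $v$. Let $L$ be the sum of the terms with $v\in x_i$. Then $A-L$ is $\mathcal P$-block diagonal and $\operatorname{rank}L\le h$. If some $x_i$ contains both ends of an edge in $\mathcal M$ of index $j$, then $i\ge j$, so $x_i\supseteq x_j\ni v$. Hence every edge in $\mathcal M$ joins different blocks of $\mathcal P$. After renumbering, Lemma 3.3 gives at most $2h$ nodes that meet all these edges. Since $\mathcal M$ is a matching, $|\mathcal M|\le2h$. ∎

## 4 Elimination of true edges

An *edge splitting* has one term for each edge of $G$, supported on its two ends, as in [12]. Let $E_f(G)$ be the least cost of an edge splitting. By Lemma 2.2 and [11, Theorem 6], $E_{f_1}(G)$ is Dasgupta's clustering cost [6].

For a star, $E_{f_1}(G)=n(n+1)/2-1$, while $C_{f_1}(A)\le2n$. So edge splittings can be far from optimal. We show that this requires large degrees. Genericity is not assumed in this section.

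**Lemma 4.1.** *Let $\mathcal P_1,\mathcal P_2,\dots$ be partitions as in Lemma 2.3(1), and let $F_t$ be the set of edges between different blocks of $\mathcal P_t$. Then some edge splitting has at most $|F_t|$ steps of size greater than $t$, for every $t$.*

*Proof.* The sets $F_t$ decrease with $t$. Order the edges so that each $F_t$ is a final segment. The step of an edge outside $F_t$ then stays within a block of $\mathcal P_t$. ∎

**Theorem 4.2.** *If $A$ is irreducible and tridiagonal, then $C_f(A)=E_f(G)$ for every cost function $f$. In particular, every splitting needs at least*
$$n\lceil\log_2n\rceil+n-2^{\lceil\log_2n\rceil}$$
*roots, and Cuppen's method with repeated halving attains this number.*

*Proof.* Take any splitting and its partitions $\mathcal P_t$, keeping the tridiagonal numbering. Fix $t$, and let $1=i_1<\dots<i_k$ be the smallest nodes of the $k$ blocks of $\mathcal P_t$.

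For $2\le a\le b\le k$ we have $i_a-1<i_b$, so $i_a-1$ is not in the block of $i_b$. Hence $L_t$ and $A$ agree at position $(i_a-1,i_b)$. This entry is nonzero for $a=b$ and zero for $a<b$. Thus $L_t$ has a nonsingular triangular submatrix of order $k-1$, and
$$N(t)\ge|\mathcal P_t|-1 .$$

Now apply to all $\mathcal P_t$ a permutation of $V$ that turns their blocks into intervals, leaving $G$ unchanged. This gives nested partitions of the chain $G$ with the same block sizes. Exactly $|\mathcal P_t|-1$ edges join different blocks of the $t$th of them. By Lemma 4.1 and (1), some edge splitting costs no more than the given splitting.

Finally, an edge splitting of the chain defines a binary tree with $n$ leaves, and $\sum|x_j|$ is its external path length. The minimum external path length is the stated number, and halving attains it [14, §5.3.1]. ∎

**Theorem 4.3.** *If $G$ has maximum degree $\Delta$, then $E_f(G)\le\Delta^2C_f(A)$ for every cost function $f$.*

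*Proof.* Take any splitting, and number the nodes so that the blocks of the $\mathcal P_t$ are intervals. Let $U$ be the set of smaller ends of the edges in $F_t$. Then $|F_t|\le\Delta|U|$.

For $u\in U$, let $\varphi(u)$ be the largest neighbor of $u$. All nodes from $\varphi(u)$ on lie in later blocks than $u$. Hence the last nonzero in row $u$ of $L_t$ is in column $\varphi(u)$. Rows with distinct values of $\varphi$ are therefore linearly independent. Each value is taken at most $\Delta$ times, so
$$N(t)\ge\operatorname{rank}L_t\ge|U|/\Delta\ge|F_t|/\Delta^2. \tag{2}$$
Lemma 4.1 and (1) complete the proof. ∎

## 5 Splittings of arbitrary Hermitian matrices

Without genericity the graph may say little about the cost. A full matrix, for instance, can be diagonal plus rank 1. We now replace the graph by the ranks of off-diagonal blocks.

**Definition 5.1.** For a partition $\mathcal P$, let $\beta(\mathcal P)$ be the largest rank of $A[S,V\setminus S]$, where $S$ is a union of blocks. Let $\beta_t(A)$ be the minimum of $\beta(\mathcal P)$ over all partitions whose blocks have at most $t$ nodes.

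For adjacency matrices over the binary field, $\beta_t$ is the rank $t$-brittleness of Kwon and Oum [15].

If $S$ is a union of blocks of $\mathcal P_t$, then $A[S,V\setminus S]$ is a submatrix of $L_t$. So every splitting satisfies
$$N(t)\ge\beta_t(A)\qquad\text{for all }t. \tag{3}$$

A converse meets two obstacles. Low ranks of separate off-diagonal blocks must be realized by a single low-rank matrix. Also, the best partitions for different $t$ need not be nested. The following lemma deals with both, with a constant that does not depend on the number of partitions.

Its proof borrows two ideas. Passing from an almost invariant operator to its graph is due to Kazhdan and Polishchuk [13]. Finding an invariant subspace by minimizing the total distance to an orbit is due to Polishchuk and Ryan [21, Theorem 3.1]. We give the whole argument, since we also need the resulting matrix to be Hermitian.

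**Lemma 5.2.** *Let $\mathcal Q$ be the coarsest common refinement of partitions $\mathcal R_0,\dots,\mathcal R_k$. There is a Hermitian $\mathcal Q$-block diagonal matrix $B$ with*
$$\operatorname{rank}(A-B)\le4\sum_{i=0}^k\beta(\mathcal R_i).$$

*Proof.* Let $\Gamma$ be the group of all products $g_0\cdots g_k$, where $g_i$ is a diagonal matrix with entries $\pm1$ that is constant on the blocks of $\mathcal R_i$. A matrix commutes with $\Gamma$ exactly when it is $\mathcal Q$-block diagonal.

The matrix $A-g_iAg_i$ consists of two off-diagonal blocks, each of rank at most $\beta(\mathcal R_i)$. From
$$A-ghAgh=(A-gAg)+g(A-hAh)g\qquad(g,h\in\Gamma)$$
we obtain $\operatorname{rank}(A-gAg)\le r$ for all $g\in\Gamma$, where $r=2\sum_i\beta(\mathcal R_i)$.

*An invariant subspace.* Let $\Gamma$ act on both components of $\mathbb C^n\times\mathbb C^n$, and let $W=\{(y,Ay):y\in\mathbb C^n\}$. Then $gW$ is the graph of $gAg$. For subspaces $U,Z$ put
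$$d(U,Z)=\dim U+\dim Z-2\dim(U\cap Z),\qquad\Phi(U)=\sum_{g\in\Gamma}d(U,gW).$$
We have $d(W,gW)=2\operatorname{rank}(A-gAg)\le2r$. For any three subspaces,
$$\dim\bigl((U+U')\cap Z\bigr)+\dim(U\cap U'\cap Z)\ge\dim(U\cap Z)+\dim(U'\cap Z).$$
It follows that $\Phi(U+U')+\Phi(U\cap U')\le\Phi(U)+\Phi(U')$. So the minimizers of $\Phi$ are closed under intersection, and there is a minimizer $U$ that is contained in all others.

Since $\Phi(gU)=\Phi(U)$, this subspace is $\Gamma$-invariant. Therefore $d(U,gW)$ does not depend on $g$, and $\Phi(U)\le\Phi(W)$ gives
$$d(U,W)\le2r .$$

Next, let $Z^\omega$ denote the orthogonal space of $Z$ for the nondegenerate form
$$\omega\bigl((y,w),(y',w')\bigr)=y^Hw'-w^Hy' .$$
The graph of a Hermitian matrix is its own orthogonal space, and $d(U^\omega,Z^\omega)=d(U,Z)$. Hence $U^\omega$ is also a minimizer, so $U\subseteq U^\omega$. In other words, $\omega$ vanishes on $U$.

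*From the subspace to a matrix.* Let $U_0=U\cap(\{0\}\times\mathbb C^n)$, and let $U_1$ be the Euclidean orthogonal complement of $U_0$ in $U$. Both are $\Gamma$-invariant. Since $U_0\cap W=0$, we have $\dim U_0\le\dim U-\dim(U\cap W)$. Consequently
$$\dim(U_1\cap W)\ge\dim(U\cap W)-\dim U_0\ge n-d(U,W)\ge n-2r. \tag{4}$$

The space $U_1$ has the form $\{(y,Ky):y\in Y\}$ for a $\Gamma$-invariant subspace $Y\subseteq\mathbb C^n$. Let $\Pi$ be the orthogonal projector onto $Y$, and normalize $K$ by $K=K\Pi$. Then $K$ and $\Pi$ commute with $\Gamma$. Because $\omega$ vanishes on $U_1$, the matrix $\Pi K$ is Hermitian. Put
$$B=K+K^H-\Pi K .$$
This matrix is Hermitian, commutes with $\Gamma$, and satisfies $B\Pi=K$. For $(y,Ky)\in U_1\cap W$ we thus have $By=Ky=Ay$. By (4), $\operatorname{rank}(A-B)\le2r$. ∎

We apply the lemma at geometrically growing ranks. Geometric scales are a standard way to obtain nested solutions in clustering [7].

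**Theorem 5.3.** *Every Hermitian matrix $A$ has a splitting with $N(t)\le36\,\beta_t(A)$ for all $t\geq1$. For every cost function $f$, the cost of this splitting is at most $36\,C_f(A)$, and*
$$\sum_{t=1}^{n-1}\bigl(f(t+1)-f(t)\bigr)\beta_t(A)\;\le\;C_f(A)\;\le\;36\sum_{t=1}^{n-1}\bigl(f(t+1)-f(t)\bigr)\beta_t(A).$$

*Proof.* For $i\ge0$ let $t_i$ be the least $t\ge1$ with $\beta_t(A)<3^i$. It exists because $\beta_n(A)=0$. We have $t_0\ge t_1\ge\cdots$. Let $k$ be the first index with $t_k=1$.

Choose partitions $\mathcal R_i$ with blocks of size at most $t_i$ and $\beta(\mathcal R_i)\le3^i-1$. Let $\mathcal Q_i$ be the coarsest common refinement of $\mathcal R_0,\dots,\mathcal R_i$. Lemma 5.2 gives Hermitian $\mathcal Q_i$-block diagonal matrices $B_i$ with
$$\operatorname{rank}(A-B_i)\le4\sum_{l=0}^i(3^l-1)\le6\cdot3^i .$$
In particular, $B_0=A$ and $B_k$ is diagonal. Hence
$$A=B_k+\sum_{i=1}^k(B_{i-1}-B_i).$$

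The $i$th difference is $\mathcal Q_{i-1}$-block diagonal and has rank at most $6\cdot3^i+6\cdot3^{i-1}=8\cdot3^i$. Spectral decomposition of its diagonal blocks gives at most $8\cdot3^i$ rank-1 terms, each supported in a block of $\mathcal Q_{i-1}$. Call them the terms of level $i$, and eliminate the levels in the order $k,k-1,\dots,1$.

Up to the end of level $i$, every term is supported in a block of $\mathcal Q_{i-1}$. By Lemma 2.2, the steps of level $i$ have size at most $t_{i-1}$.

Given $t$, let $i$ be the least index with $t_i\le t$. All steps of levels greater than $i$ have size at most $t$. If $i=0$, then $N(t)=0$. Otherwise $t<t_{i-1}$, so $\beta_t(A)\ge3^{i-1}$, and
$$N(t)\le8(3+3^2+\dots+3^i)<36\cdot3^{i-1}\le36\,\beta_t(A).$$
The remaining claims follow from (1) and (3). ∎

## 6 Optimal costs for three classes of graphs

We return to the test graphs of [12], with $p\ge1$ fixed.

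**I. The chain graph.** For $n=256$, the best heuristics in [12] need 2048 roots. By Theorem 4.2, no splitting of any irreducible tridiagonal matrix of that order needs fewer.

**II. Structured graphs.** A planar graph on $s$ nodes has a separator of $O(\sqrt s)$ nodes that leaves components of at most $2s/3$ nodes [17]. Nested dissection therefore gives $I_{f_p}(G)=O(n^{p+1/2})$. By Theorem 3.4(1), $C_{f_p}(A)=O(n^{p+1/2})$ for every matrix with a planar graph, whatever the degrees.

For the square lattice with $n$ nodes this is sharp. Every set $S$ of at most $n/2$ nodes has at least $\sqrt{|S|}$ boundary edges [2]. For $t=\lfloor n/2\rfloor$ this gives $|F_t|\ge n/(2\sqrt t)\ge\sqrt n/2$, and (2) yields $N(t)\ge\sqrt n/32$. Hence
$$C_{f_p}(A)=\Theta(n^{p+1/2})$$
for every Hermitian matrix with this graph, including the discrete Laplacian.

**III. Sparse random graphs.** For fixed $c>1$ there is $\gamma>0$ such that the random graph with edge probability $c/n$ has treewidth at least $\gamma n$ with probability tending to one [16]. For any node ordering, deleting the $M(t)$ nodes with $|T_v|>t$ leaves components of at most $t$ nodes. The treewidth is thus at most $M(t)+t$, and $M(\lfloor\gamma n/2\rfloor)\ge\gamma n/2$.

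By Theorem 3.4, generic matrices on such graphs have $C_{f_p}(A)=\Theta(n^{p+1})$. This is the same order as for generic full matrices, so here no splitting gains more than a constant factor from sparsity.

## 7 Concluding remarks

We have determined, up to absolute constants, the least symbolic cost of diagonalizing a Hermitian matrix by successive rank-1 modifications. For generic entries, the search over all splittings reduces to a search over node orderings, and orderings designed for sparse inverse factors apply directly. For tridiagonal matrices, the freedom to choose the splitting gains nothing. In general, the ranks of the off-diagonal blocks take over the role of the graph.

Theorem 5.3 is an existence result. We give no efficient way to find its splitting, and we do not claim that the constant 36 is best possible. The lower bounds concern the symbolic model and not eigensolvers in general. We have not studied the numerical stability of the splittings.

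## References

1. P. Arbenz, Divide and conquer algorithms for the bandsymmetric eigenvalue problem, *Parallel Comput.* 18 (1992).
2. B. Bollobás and I. Leader, Edge-isoperimetric inequalities in the grid, *Combinatorica* 11 (1991).
3. R. Bridson and W.-P. Tang, Ordering, anisotropy, and factored sparse approximate inverses, *SIAM J. Sci. Comput.* 21 (1999).
4. M. Charikar and V. Chatziafratis, Approximate hierarchical clustering via sparsest cut and spreading metrics, *SODA* 2017.
5. J. J. M. Cuppen, A divide and conquer method for the symmetric tridiagonal eigenproblem, *Numer. Math.* 36 (1981).
6. S. Dasgupta, A cost function for similarity-based hierarchical clustering, *STOC* 2016.
7. S. Dasgupta and P. M. Long, Performance guarantees for hierarchical clustering, *J. Comput. System Sci.* 70 (2005).
8. W. N. Gansterer, R. C. Ward and R. P. Muller, An extension of the divide-and-conquer method for a class of symmetric block-tridiagonal eigenproblems, *ACM Trans. Math. Software* 28 (2002).
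9. J. R. Gilbert, Predicting structure in sparse matrix computations, *SIAM J. Matrix Anal. Appl.* 15 (1994).
10. M. Gu and S. C. Eisenstat, A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem, *SIAM J. Matrix Anal. Appl.* 16 (1995).
11. S. Høgemo, B. Bergougnoux, U. Brandes, C. Paul and J. A. Telle, On Dasgupta's hierarchical clustering objective and its relation to other graph parameters, arXiv:2105.12093.
12. K. Kahl and B. Lang, On the equivalence of the Hermitian eigenvalue problem and hypergraph edge elimination, arXiv:2003.03145. Revised version in *Electron. Trans. Numer. Anal.* 54 (2021), 51–67.
13. D. Kazhdan and A. Polishchuk, Almost invariant subspaces and operators, arXiv:2107.08085.
14. D. E. Knuth, *The Art of Computer Programming*, Vol. 3, Addison-Wesley, 1973.
15. O. Kwon and S. Oum, Scattered classes of graphs, arXiv:1801.06004.
16. C. Lee, J. Lee and S. Oum, Rank-width of random graphs, *J. Graph Theory* 70 (2012).
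17. R. J. Lipton and R. E. Tarjan, A separator theorem for planar graphs, *SIAM J. Appl. Math.* 36 (1979).
18. J. W. H. Liu, The role of elimination trees in sparse factorization, *SIAM J. Matrix Anal. Appl.* 11 (1990).
19. X. Ou and J. Xia, SuperDC: Stable superfast divide-and-conquer eigenvalue decomposition, arXiv:2108.04209.
20. T. Parshakova, T. Hastie, E. Darve and S. Boyd, Factor fitting, rank allocation, and partitioning in multilevel low rank matrices, arXiv:2310.19214.
21. A. Polishchuk and J. Ryan, Almost invariant elements in modular lattices and subspaces, arXiv:2612.00906.
22. M. Szyfelbein, Approximating the average-case graph search problem with non-uniform costs, arXiv:2511.06564.
23. J. Vogel, J. Xia, S. Cauley and V. Balakrishnan, Superfast divide-and-conquer method and perturbation analysis for structured eigenvalue solutions, *SIAM J. Sci. Comput.* 38 (2016).
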